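\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mi}{\mathrm{i}}

\title{High Rank Path Development without Signatures:\\
a short proof of characteristicity}
\author{Claude}
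\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Processes with nearly equal laws can reveal information in very different
ways, and Aldous' extended weak convergence tells them apart by comparing
their prediction processes. Tao, Ni and Liu attached to a prediction process
a high rank path characteristic function (HRPCF). Their main result says that
the HRPCF determines the law of the prediction process and induces a distance
for extended weak convergence. Its proof depends on the uniqueness of
signatures, on the separation of signatures by unitary representations, and
on a density theorem for the strict topology. We give a proof that uses none
of these. It rests on the monotone class theorem and on one derivative of a
$2\times2$ development, which is a discrete Fourier transform. The proof
allows filtrations other than the natural one and replaces compact support by
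tightness. It also exposes a necessary correction: as originally defined, the
HRPCF is the same for all deterministic processes. For processes with a common
starting point this is the only exception, and adding a base point removes it.
\end{abstract}

\section{Introduction}

Weak convergence treats a stochastic process as a single random path. It does
not record when the features of that path become known, so the value of an
optimal stopping problem can jump in a weak limit. Aldous \cite{Aldous}
proposed to compare \emph{prediction processes} instead, that is, the
conditional laws of the path given the information available at each time.
The resulting \emph{extended weak convergence} makes such values continuous;
see \cite{BBBE}.

Tao, Ni and Liu \cite{TNL} built a characteristic function for prediction
processes by developing paths into unitary groups twice. Their main result has
two parts. The \emph{high rank path characteristic function} (HRPCF)
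determines the law of the prediction process \cite[Theorem 3.3]{TNL}, and a
distance built from it metrises extended weak convergence for processes
supported in a common compact set \cite[Theorem 3.5]{TNL}.

In this paper we prove both parts from textbook measure theory. The idea is to
ask which functions are \emph{measurable} with respect to the matrix entries
of developments, in place of asking which functions these entries approximate.
The entries are closed under multiplication, so their expectations determine a
law on the $\sigma$-algebra they generate. Differentiating a $2\times2$
development once gives the discrete Fourier transform of the increments of the
path, so the increments are measurable for this $\sigma$-algebra. We use this
observation once for each of the two developments. It leaves only the starting
point of the prediction process undetermined, and that is recovered by
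reducing probabilities modulo $1$. The last step fails when both processes are
deterministic, and so does the statement printed in \cite{TNL}
(Example~\ref{ex:det}).

\medskip
\noindent\textbf{Related work.}
The closest work is the proof in \cite{TNL}, which is the only earlier proof
known to us. It begins by applying the rank one theorem of Lou, Li and Ni
\cite[Theorem 3.2]{LLN} to matrix-valued paths. That theorem rests on
uniqueness of the signature \cite{HL} and on the separation theorem of Chevyrev
and Lyons \cite[Theorem 4.8]{CL}, which in turn uses polynomial identities in
symplectic Lie algebras. The proof in \cite{TNL} continues with Giles' density
theorem \cite{Giles}, Urysohn's lemma and a monotone class argument. For the
metrisation it adds stability estimates for differential equations and a
compactness theorem from \cite{BBP}. The rank one input can be made more
elementary: see \cite[Proposition 1.2.4]{CS} and \cite{STT} for uniqueness of
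signatures, and \cite{LLNT} for an explicit recovery of signature coefficients
from developments. Those routes still pass through all levels of the signature.
Here the whole rank one input is replaced by Lemma~\ref{lem:entries}, and of the
other tools just listed only the monotone class theorem remains.

Several ingredients are borrowed. Multiplying matrix entries by means of tensor
products is taken from \cite[Section 4]{CL}. Block diagonal representations and
the final subsequence argument already appear in \cite{TNL}. The base point
convention is that of Bonnier, Liu and Oberhauser \cite{BLO}, who proved
analogous theorems for higher rank signatures. Our $2\times2$ computation is an
instance of the classical fact that the nonlinear Fourier transform linearises
to the ordinary one (see \cite{TTT}), and a related two-dimensional development
is used for another purpose in \cite{BGW}. We prove everything we need from
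these sources.

\section{Preliminaries}

\subsection{Prediction Processes and Synonymy}

Fix an integer $T\ge1$. The path space $\cX$ is a closed subset of
$(\RR^d)^{T+1}$, specified in Section~\ref{sec:dev}. For a Polish space $S$,
let $\cP(S)$ be the Polish space of Borel probability measures on $S$ with the
weak topology, and put $\hat\cX=\cP(\cX)^{T+1}$.

A \emph{filtered process} $\XX$ is an $\cX$-valued random variable
$X=(X_0,\dots,X_T)$ together with a filtration $(\cF_t)_{t=0}^T$ to which it is
adapted. Its \emph{prediction process} is the $\hat\cX$-valued random variable
\[
  \hat X=(\hat X_0,\dots,\hat X_T),\qquad
  \hat X_t=\PP(X\in\cdot\mid\cF_t).
\]
We write $P_X$ and $P_{\hat X}$ for the two laws, and call $\XX$
\emph{deterministic} if $P_X$ is a point mass. Note that $\hat X_T=\delta_X$
almost surely. In \cite{TNL} the filtration is the one generated by $X$; we do
not need this.

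\begin{definition}
The filtered processes $\XX$ and $\YY$ are \emph{synonymous} if
$P_{\hat X}=P_{\hat Y}$. \emph{Extended weak convergence}
$\XX^k\xrightarrow{EW}\XX$ means that $P_{\hat X^k}\to P_{\hat X}$ in
$\cP(\hat\cX)$.
\end{definition}

\subsection{Path Development and Starting Points}\label{sec:dev}

Let $V$ be a finite-dimensional real vector space; the cases we need are
$V=\RR^d$ and $V=\CC^{n\times n}$. Let $\cL_m(V)$ be the space of real-linear
maps from $\RR\times V$ to the skew-Hermitian $m\times m$ matrices. The factor
$\RR$ carries the time coordinate, which is added to every path as in
\cite[Remark 2.6]{TNL}. For $z=(z_0,\dots,z_T)\in V^{T+1}$ put
$\Delta z_t=z_t-z_{t-1}$, where $z_{-1}:=0$.

\begin{definition}
Fix $t_0\in\{0,1\}$. The \emph{development} of $z$ under $M\in\cL_m(V)$ is the
unitary matrix
\begin{equation}\label{eq:dev}
  \cU_M(z)=e^{M(1,\Delta z_{t_0})}\,e^{M(1,\Delta z_{t_0+1})}\cdots
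  e^{M(1,\Delta z_T)} .
\end{equation}
\end{definition}

We treat two conventions at the same time.
\begin{itemize}
\item[(P)] \emph{Plain development}: $t_0=1$. This is the definition in
\cite{TNL}, namely the development of the linear interpolation of $(t,z_t)$. It
does not see translations, so the starting point has to be fixed, as it is in
the rank one theorem of \cite{LLN}. We take
$\cX=\{x\in(\RR^d)^{T+1}:x_0=a\}$ for some $a\in\RR^d$. We also take $\cF_0$
trivial, which is then automatic for the natural filtration.
\item[(B)] \emph{Based development}: $t_0=0$, so that every path is first joined
to the origin, as in \cite{BLO}. Here $\cX=(\RR^d)^{T+1}$, and $X_0$ and
$\cF_0$ are arbitrary.
\end{itemize}
In both cases the increments $\Delta x_t$, $t_0\le t\le T$, generate the Borel
$\sigma$-algebra of $\cX$.

\subsection{Tools from Measure Theory}\label{sec:tools}

Call a set $\cE$ of bounded complex functions on a set $S$ \emph{multiplicative}
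if it contains $1$ and is closed under products and complex conjugation.

\begin{theorem}[Monotone class theorem]\label{thm:mct}
Let $\cE$ be multiplicative. Let $\cH\supset\cE$ be a complex vector space of
bounded functions that is closed under pointwise limits of uniformly bounded
sequences. Then $\cH$ contains every bounded $\sigma(\cE)$-measurable function.
In particular, two probability measures that give the same integral to each
member of $\cE$ agree on $\sigma(\cE)$.
\end{theorem}

This is \cite[Chapter I, Theorem 21]{DM}, applied to the real-valued functions
in the span of $\cE$. We also use the following standard facts about a Polish
space $S$. The Borel $\sigma$-algebra of $\cP(S)$ is generated by the maps
$q\mapsto q(E)$ with $E\subset S$ Borel \cite[Theorem 17.24]{Kechris}. A subset
of $\cP(S)$ is relatively compact if and only if it is tight (Prokhorov), the
map $q\mapsto q(F)$ is upper semicontinuous for closed $F$ (portmanteau), and
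the point masses form a closed subset of $\cP(S)$
\cite[Section II.6]{Parthasarathy}.

\section{High Rank Path Development and Its Characteristicity}

\subsection{The Characteristic Function of a Prediction Process}

The definitions in this section are those of \cite{TNL}. A map
$M\in\cL_n(\RR^d)$ turns a measure-valued path $p\in\hat\cX$ into a
$\CC^{n\times n}$-valued path $p^M$, given by
\[
  p^M_t=\int_\cX\cU_M(x)\,p_t(dx),\qquad t=0,\dots,T,
\]
and this path can be developed again.

\begin{definition}
The \emph{HRPCF} of $\mu\in\cP(\hat\cX)$ is the function
\[
  \Phi^2_\mu(M,\cM)=\int_{\hat\cX}\cU_\cM(p^M)\,\mu(dp),\qquad
  M\in\cL_n(\RR^d),\quad\cM\in\cL_m(\CC^{n\times n}),\quad n,m\ge1 .
\]
For a filtered process we set $\Phi^2_\XX=\Phi^2_{P_{\hat X}}$. Thus
$\Phi^2_\XX(M,\cM)=\EE\big[\cU_\cM\big(t\mapsto\EE[\cU_M(X)\mid\cF_t]\big)\big]$.
\end{definition}

\begin{theorem}[Characteristicity]\label{thm:char}
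Let $\XX$ and $\YY$ be filtered processes; under \textup{(P)}, assume that they
are not both deterministic. Then $\Phi^2_\XX=\Phi^2_\YY$ if and only if $\XX$
and $\YY$ are synonymous.
\end{theorem}

The proof is in Appendix~\ref{app:char}.

\subsection{The Distance Induced by the HRPCF}

Let $(n_j,m_j)_{j\ge1}$ be a sequence in which every pair of positive integers
occurs. For each $j$, fix probability measures $\lambda_j$ on
$\cL_{n_j}(\RR^d)$ and $\lambda'_j$ on $\cL_{m_j}(\CC^{n_j\times n_j})$, both of
full support.

\begin{definition}
For $\mu,\nu\in\cP(\hat\cX)$, with $\|\cdot\|_{\mathrm{HS}}$ the
Hilbert--Schmidt norm, put
\[
  \rho_j(\mu,\nu)=\Big(\int\|\Phi^2_\mu-\Phi^2_\nu\|_{\mathrm{HS}}^2\,
  d(\lambda_j\otimes\lambda'_j)\Big)^{1/2},\qquad
  \rho(\mu,\nu)=\sum_{j\ge1}2^{-j}\min\{1,\rho_j(\mu,\nu)\}.
\]
For filtered processes, put $\rho(\XX,\YY)=\rho(P_{\hat X},P_{\hat Y})$.
\end{definition}

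Each $\rho_j$ is an $L^2$ distance between HRPCFs, so $\rho$ is a pseudometric.
In \cite{TNL} these are written $\mathrm{HRPCFD}$ and
$\widetilde{\mathrm{HRPCFD}}$.

\begin{theorem}[Metrisation]\label{thm:metric}
Let $\XX,\XX^1,\XX^2,\dots$ be filtered processes such that the laws $P_{X^k}$
form a tight family; under \textup{(P)}, assume that $\XX$ is not deterministic.
Then $\rho(\XX^k,\XX)\to0$ if and only if $\XX^k\xrightarrow{EW}\XX$.
\end{theorem}

The proof is in Appendix~\ref{app:metric}. Tightness holds when the laws are
supported in one compact set, which is the hypothesis of
\cite[Theorem 3.5]{TNL}. It also holds when the $\XX^k$ lie in a set that is
compact for extended weak convergence, as in the variant
\cite[Theorem A.12]{TNL}. Indeed, $\XX\mapsto P_X$ is continuous because
$\EE f(X)=\EE\int f\,d\hat X_0$.

\section{Conclusion and Future work}

\textbf{Conclusion:} In discrete time, characteristicity of the HRPCF needs no
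rough path theory. Developments of size $2$ already recover the increments of a
path. Larger matrices are used only to make the family of entries closed under
products.

\medskip
\noindent\textbf{Limitation and Future work:} The argument uses the time
coordinate in an essential way, so it does not replace the results of
\cite{CL} on unparametrised paths. It is also qualitative. It would be useful to
turn the explicit formula \eqref{eq:dft} into bounds on how large $n$ and $m$
must be to separate two given processes.

\appendix
\section{Examples and Proofs}

\subsection{An example related to starting points}

The following example shows that the provisos under (P) cannot be dropped. It is
not used in the proofs.

\begin{example}\label{ex:det}
Work under (P), and let $X=x$ almost surely. Then $\hat X_t=\delta_x$ for all
$t$, so the path $t\mapsto\EE[\cU_M(X)\mid\cF_t]$ is constant and
\[
  \Phi^2_\XX(M,\cM)=e^{T\cM(1,0)},
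\]
whatever $x$ is. Hence any two distinct deterministic processes have the same
HRPCF without being synonymous. Taking a constant sequence shows that the
conclusion of Theorem~\ref{thm:metric} fails at every deterministic $\XX$. In
\cite{TNL} this case is missed in Step 1 of the proof of Lemma A.6, where the
rank one theorem is applied to the paths $p^M$, which need not share a starting
point.

The starting point of $X$ itself must be normalised too. When $t_0=1$, the
processes $X$ and $X+c$ have the same HRPCF for every $c\in\RR^d$.
\end{example}

\subsection{Proof of Theorem \ref{thm:char}}\label{app:char}

Let $\cE_V$ be the set of all matrix entries $z\mapsto\cU_M(z)_{jk}$, where
$M\in\cL_m(V)$ and $m\ge1$. These are continuous functions on $V^{T+1}$, bounded
by $1$.

\begin{lemma}\label{lem:entries}
The set $\cE_V$ is multiplicative, and the increments $\Delta z_t$,
$t_0\le t\le T$, are $\sigma(\cE_V)$-measurable.
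\end{lemma}

\begin{proof}
The choice $M=0$ gives the constant $1$. From \eqref{eq:dev} and
$e^A\otimes e^{A'}=e^{A\otimes I+I\otimes A'}$ we get
\[
  \overline{\cU_M}=\cU_{\overline M},\qquad
  \cU_M\otimes\cU_{M'}=\cU_{M\otimes I+I\otimes M'} .
\]
So $\cE_V$ is multiplicative.

Now fix a linear functional $\ell:V\to\RR$ and $\omega\in[0,2\pi)$. For
$\varepsilon\in\RR$ define $M_\varepsilon\in\cL_2(V)$ by
\[
  M_\varepsilon(s,v)=sA+\varepsilon\,\ell(v)J,\qquad
  A=\begin{pmatrix}\mi\omega&0\\0&0\end{pmatrix},\quad
  J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The derivative of $h\mapsto e^{A+hJ}$ at $0$ is
$D=\int_0^1e^{sA}Je^{(1-s)A}\,ds$, and
$D_{12}=\int_0^1e^{\mi\omega s}\,ds\ne0$. By the product rule,
\begin{equation}\label{eq:dft}
  \frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\cU_{M_\varepsilon}(z)_{12}
  =\sum_{t=t_0}^T\ell(\Delta z_t)\big(e^{(t-t_0)A}De^{(T-t)A}\big)_{12}
  =D_{12}\sum_{t=t_0}^Te^{\mi\omega(t-t_0)}\ell(\Delta z_t).
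\end{equation}
The left side is a pointwise limit of difference quotients, so it is a
$\sigma(\cE_V)$-measurable function of $z$. Put $N=T-t_0+1$ and take
$\omega=2\pi r/N$ for $r=0,\dots,N-1$. The last sum is then the discrete Fourier
transform of $(\ell(\Delta z_t))_t$. Inverting it shows that each
$\ell(\Delta z_t)$ is $\sigma(\cE_V)$-measurable, and $\ell$ was arbitrary.
\end{proof}

We prove uniqueness for a class of laws that also contains the limits of laws of
prediction processes, since Theorem~\ref{thm:metric} needs this. Call
$\mu\in\cP(\hat\cX)$ \emph{pinned} if, $\mu$-almost surely, $p_0$ equals a fixed
measure $q_\mu$ and $p_T$ is a point mass. Under (P), the law $\mu=P_{\hat X}$ of
any prediction process is pinned, with $q_\mu=P_X$.

\begin{proposition}\label{prop:unique}
Let $\mu,\nu\in\cP(\hat\cX)$ satisfy $\Phi^2_\mu=\Phi^2_\nu$. Under
\textup{(P)}, assume also that both are pinned and that $q_\mu$ is not a point
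mass. Then $\mu=\nu$.
\end{proposition}

\begin{proof}
For $M\in\cL_n(\RR^d)$ let
$\hat\cE_M=\{p\mapsto g(p^M):g\in\cE_{\CC^{n\times n}}\}$. Let $\hat\cE$ be the
union of these sets over all $n$ and $M$, and let $\Sigma=\sigma(\hat\cE)$. The
hypothesis says that $\mu$ and $\nu$ give the same integral to each member of
$\hat\cE$.

\smallskip
\textit{Step 1: $\mu=\nu$ on $\Sigma$.}
Each $\hat\cE_M$ is multiplicative by Lemma~\ref{lem:entries}. By
\eqref{eq:dev}, the paths $p^M$ and $p^{M'}$ are the diagonal blocks of
$p^{M\oplus M'}$. Extracting a block is a linear map, which can be absorbed into
$\cM$, so $\hat\cE_M\cup\hat\cE_{M'}\subset\hat\cE_{M\oplus M'}$. Hence
$\hat\cE$ is multiplicative, and Theorem~\ref{thm:mct} applies.

\smallskip
\textit{Step 2: the increments of $p$ are $\Sigma$-measurable.}
Fix $t$ with $t_0\le t\le T$, and write $\Delta p_t=p_t-p_{t-1}$, where
$p_{-1}:=0$. Let $\cH$ be the vector space of bounded Borel functions $f$ on
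$\cX$ for which $p\mapsto\int f\,d\Delta p_t$ is $\Sigma$-measurable. By
dominated convergence, $\cH$ is closed under bounded pointwise limits.
Lemma~\ref{lem:entries} with $V=\CC^{n\times n}$ shows that
\[
  p\longmapsto\Delta(p^M)_t=\int\cU_M\,d\Delta p_t
\]
is $\Sigma$-measurable for every $M$. So $\cH$ contains $\cE_{\RR^d}$, restricted
to $\cX$. Lemma~\ref{lem:entries} with $V=\RR^d$ shows that this set is
multiplicative and generates the Borel $\sigma$-algebra of $\cX$. By
Theorem~\ref{thm:mct}, $\cH$ contains every Borel indicator. Together with
Step~1, this shows that the random variables
\begin{equation}\label{eq:incr}
  \Delta p_t(E),\qquad t_0\le t\le T,\quad E\subset\cX\text{ Borel},
\end{equation}
have the same joint law under $\mu$ and $\nu$.

\smallskip
\textit{Step 3: the starting point.}
The variables $p_t(E)$ generate the Borel $\sigma$-algebra of $\hat\cX$. Under
(B) they are sums of the variables \eqref{eq:incr}, and the proof is complete.
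Under (P) they are such sums plus the constant $q_\mu(E)$ or $q_\nu(E)$, almost
surely, so it remains to show that $q_\mu=q_\nu$.

By Step~2, $p_0(E)-p_T(E)$ has the same law under $\mu$ and $\nu$. Since
$p_T(E)\in\{0,1\}$ almost surely, it follows that
\[
  q_\mu(E)\equiv q_\nu(E)\pmod 1\qquad\text{for every Borel set }E.
\]
As $q_\mu$ is not a point mass, some Borel set $G$ has $0<q_\mu(G)<1$, and the
congruence forces $q_\nu(G)=q_\mu(G)$. On Borel subsets of $G$, and on Borel
subsets of $\cX\setminus G$, both measures therefore take values in $[0,1)$.
There the congruence is an equality, so $q_\mu=q_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Synonymous processes have the same HRPCF by definition. For the converse, apply
Proposition~\ref{prop:unique} to $\mu=P_{\hat X}$ and $\nu=P_{\hat Y}$. Under
(P), first name the processes so that $\XX$ is not deterministic.
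\end{proof}

\subsection{Proof of Theorem \ref{thm:metric}}\label{app:metric}

\begin{proof}
Write $\mu_k=P_{\hat X^k}$ and $\mu=P_{\hat X}$.

\smallskip
\textit{Step 1: continuity.}
The matrix $p^M_t$ is continuous in $p$ by the definition of the weak topology,
and continuous in $M$ by dominated convergence. By \eqref{eq:dev}, the unitary
matrix $\cU_\cM(p^M)$ is then continuous in $p$ for fixed $(M,\cM)$, and in
$(M,\cM)$ for fixed $p$. Dominated convergence gives two consequences.
\begin{itemize}
\item[(a)] If $\nu_k\to\nu$ in $\cP(\hat\cX)$, then $\Phi^2_{\nu_k}\to\Phi^2_\nu$
pointwise, and so $\rho(\nu_k,\nu)\to0$.
\item[(b)] Every HRPCF is continuous in $(M,\cM)$. Since each
$\lambda_j\otimes\lambda'_j$ has full support, $\rho(\mu,\nu)=0$ implies
$\Phi^2_\mu=\Phi^2_\nu$.
\end{itemize}
By (a), $\XX^k\xrightarrow{EW}\XX$ implies $\rho(\XX^k,\XX)\to0$.

\smallskip
\textit{Step 2: the sequence $(\mu_k)$ is tight.}
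Given $\varepsilon>0$, choose compact sets $K_r\subset\cX$ with
$P_{X^k}(\cX\setminus K_r)\le4^{-r}\varepsilon$ for all $k,r\ge1$. The set
\[
  C=\{q\in\cP(\cX):q(\cX\setminus K_r)\le2^{-r}\text{ for all }r\ge1\}
\]
is closed and tight, hence compact. The random variable
$\hat X^k_t(\cX\setminus K_r)$ has mean $P_{X^k}(\cX\setminus K_r)$, so Markov's
inequality gives
$\PP(\hat X^k_t\notin C)\le\sum_r2^r4^{-r}\varepsilon=\varepsilon$. Thus
$\mu_k(C^{T+1})\ge1-(T+1)\varepsilon$ for all $k$.

\smallskip
\textit{Step 3: identification of the limit.}
Suppose that $\rho(\mu_k,\mu)\to0$, and let $\nu$ be the weak limit of a
subsequence of $(\mu_k)$. By (a) and the triangle inequality,
$\rho(\mu,\nu)=0$. By (b), $\Phi^2_\mu=\Phi^2_\nu$. Under (P) the limit $\nu$ is
pinned: the law of $p_0$ under $\nu$ is a limit of point masses, hence a point
mass, and the closed set $\{p:p_T\text{ is a point mass}\}$ has full
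$\nu$-measure by the portmanteau theorem. Proposition~\ref{prop:unique} now gives
$\nu=\mu$. By Step~2 the sequence $(\mu_k)$ is relatively compact, and $\mu$ is
its only limit point, so $\mu_k\to\mu$.
\end{proof}

\end{document}
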